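# One State or Nothing: The One-Round Communication Complexity of Offline Control with Linear Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many bits are needed to learn a near-optimal policy from offline data spread over $m$ machines, each of which holds $n$ episodes and sends one message. The environment is a linear MDP with $A$ actions and $C$ well-conditioned features, so describing one state takes about $AC$ bits. For $n\le C^2$ and a fixed horizon, we determine the minimax risk as a function of the budget, up to polylogarithmic factors.

The risk has a cliff at $AC$ bits. With a polynomially smaller budget, a polynomial improvement over a single machine requires $\exp(C^{\Omega(1)})$ machines. Above the cliff, the effective sample size grows linearly in the total number of bits. It reaches the centralised value at $AC\min\{n,C\}$ bits per machine, and this threshold holds for every $n$ once $m$ is polynomially large. The lower bounds apply to arbitrary protocols. They are matched by a protocol that uploads local parameters and a few raw transitions. Policy evaluation in the same model has no cliff: one bit from each of polynomially many machines suffices.

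## 1 Introduction

Offline experience for reinforcement learning (RL) is often stored on many small devices that connect rarely and briefly. Ziomek, Wang and Yang (2022) formalised this situation: each of $m$ machines sends one message of $B$ bits to a server that never replies. They studied the estimation of linear reward and value parameters. Their lower bounds resemble those for distributed mean estimation, where the cost of a small budget is governed by the product $mB$. This suggests that recruiting more devices can compensate for a shortage of bits.

They left action-value estimation and off-policy learning to future work. Learning to act brings a new difficulty. The Bellman target is a maximum over actions, and it depends on a parameter that is known accurately only after all messages have arrived. A machine must therefore compress its transitions without knowing which nonlinear function of them the server will need.

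We show that this changes the form of the answer. The relevant quantity is
$$K=\lfloor B/(AC)\rfloor ,$$
the number of whole states that fit in a message, and the rounding down matters. Up to polylogarithmic factors in risk and budget, $m$ machines with $n\le C^2$ episodes each are worth
$$\Gamma(B)=1+m\min\Big\{1,\frac{K}{\min\{n,C\}}\Big\}\tag{1}$$
machines whose data are pooled.

| Budget per machine | Minimax risk | Lower bound | Upper bound |
|---|---|---|---|
| $C\lesssim B\ll AC$ | $\delta$ | Theorem 2 | Theorem 5 |
| $AC\lesssim B\lesssim AC\min\{n,C\}$ | $\delta\min\{1,\sqrt{AC^2/(mB)}\}$ | Theorem 4 | Theorem 5 |
| $B\gtrsim AC\min\{n,C\}$ | $\min\{1,\sqrt{C/(mn)}\}$ | Theorem 4 | Theorem 5 |

*Table 1: Suboptimality of the learned policy for $n\le C^2$ and fixed horizon, with polylogarithmic factors omitted. The rate of a single machine is $\delta=\min\{1,\sqrt{C/n}\}$.*

Our contributions are the following.

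- We prove that messages too short to describe one state leave an error floor that polynomially many machines cannot remove. No such floor exists for prediction.
- We prove a lower bound for longer messages. For $n\ge C$, it places the threshold for the centralised rate at $AC^2$ bits, although the optimal policy has only $C$ parameters per stage.
- We give a least-squares protocol that matches both bounds.

## 2 Problem Formulations

There are $A\ge2$ actions, a horizon $H\ge2$, and a known feature map $\phi(s,a)\in\mathbb R^C$ with $\|\phi\|\le1$ on a measurable observation space. An instance specifies the sets $\mathcal S_1,\dots,\mathcal S_H$ of states that can occur at each stage, kernels $P_h$ from $\mathcal S_h$ to $\mathcal S_{h+1}$, reward distributions, an initial distribution and a behaviour policy. These are unknown to the learner.

**Assumption 1** (linear MDP; Jin et al., 2020). At states in $\mathcal S_h$, rewards lie in $[-1,1]$. The mean reward $r_h(s,a)$ is linear in $\phi(s,a)$. For $h<H$, so is $P_hf(s,a)$ for every bounded measurable $f$.

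**Assumption 2** (coverage). Under the behaviour policy, $\Sigma_h=\mathbb E[\phi(s_h,a_h)\phi(s_h,a_h)^\top]\succeq I/(2C)$ for every $h$.

Assumption 2 is a population version of the eigenvalue condition of Ziomek et al. Since $\operatorname{tr}\Sigma_h\le1$, it is within a factor of two of the best possible coverage.

Each machine holds $n$ independent episodes and sends a message in $\{0,1\}^B$. Machines may use different encoders and both public and private randomness. The server sees only the messages and the public randomness, and it outputs a policy $\hat\pi$.

**Definition 1.** The worst-case risk of a protocol is $W=\sup\mathbb E[V_1^*(s)-V_1^{\hat\pi}(s)]$. The supremum is over instances satisfying Assumptions 1 and 2 and over $s\in\mathcal S_1$.

**Definition 2.** The minimax risk is $M(B)=\sup_\phi\inf W$. The infimum is over protocols with budget at most $B$, which may depend on $\phi$.

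### 2.1 Logarithmic Factors and Main Result

Let $L=\lceil c_0\log(mnACH)\rceil$ for a large absolute constant $c_0$. The letter $c$ denotes a sufficiently large absolute constant. Put
$$\delta=\min\{1,\sqrt{C/n}\},\qquad \varepsilon(B)=\min\Big\{1,\sqrt{\frac{C}{n\,\Gamma(B)}}\Big\}.$$

**Theorem 1.** Let $B\ge C\ge L^c$. Then
$$M\big((HL)^cB\big)\le (HL)^c\,\varepsilon(B).$$
If $n\le C^2$, or more generally if $\Gamma(B)\ge(n/C^2)^2$, then also
$$M\big(L^{-c}B\big)\ge L^{-c}\,\varepsilon(B).$$

We prove the ingredients in the next two sections and combine them at the end of Section 4.

## 3 Policy Learning with Less Than One State per Message

**Theorem 2.** If $C\ge L^c$ and $B\le AC/L^c$, then for every $n$,
$$M(B)\ge L^{-c}\,\delta\,\min\{1,C^2/n\}.$$

*Proof (sketch; full proof in Appendix B).* A final state is a Gaussian matrix with one row per action. Its value is the largest inner product between a row and a hidden vector $w$. The reward scale is chosen so that one machine learns little about $w$.

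We shift a random set of rows in the direction of $w$. Two laws for this set agree on any group of fewer than $L$ rows, yet give different probabilities to the set being empty. They therefore give different expected values. A short message carries substantial information about only a small fraction of the rows, and it is very unlikely to cover enough of the shifted ones. A Gaussian computation bounds the contribution of its partial information about the other rows. ∎

The number of machines enters only through $L$. For example, let $A$ and $H$ be polynomial in $C$, let $n\le C^2$, and let $B\le AC^{0.99}$. Then reaching risk $C^{-0.01}\delta$ takes $\exp(C^{\Omega(1)})$ machines. With $\tilde O(AC)$ bits and a fixed horizon, polynomially many suffice by Theorem 5.

The cliff comes from the maximum over actions. It is absent when a given policy is evaluated, even off-policy.

**Proposition 3.** Fix a target policy $\pi$ and let $m\ge(HCL)^{2c}$. With $B=1$ and any $n\ge1$, the server can estimate $Q_h^\pi$ on $\mathcal S_h$, for all $h$, with uniform error at most $(HCL)^c/\sqrt m$, with probability at least $1-1/m$.

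The proof is in Appendix E.

## 4 Policy Learning with Several States per Message

**Theorem 4.** If $C\ge L^c$, then for every $n$ and $B$,
$$M(B)\ge L^{-c}\max\left\{\min\Big\{1,\sqrt{\frac C{mn}}\Big\},\ \ \delta\min\Big\{1,\frac{C^2}{n},\sqrt{\frac{AC^2}{mB}}\Big\}\right\}.$$

*Proof (sketch; full proof in Appendix C).* We hide one of about $AC$ pairs, each consisting of an initial state and a final action. For that pair, the density of the feature vector is multiplied by a rapid oscillation of amplitude $\alpha$ in the direction $w$. The key lemma says that $\mathcal I$ nats of information about these vectors yield squared Hellinger distance $O(\alpha^2\mathcal I/C)$. The bound does not grow with the number of vectors the machine holds. Averaging over the hidden pair gives $O(\alpha^2B/(AC^2))$ per machine. ∎

We now give the matching protocol. For a parameter $\theta$, let $V[\theta](s)$ be $\max_a\phi(s,a)^\top\theta$ clipped to $[-H,H]$. For a set $\mathcal D$ of transitions $(s,a,r,s')$, let $\mathrm{LS}(\mathcal D;y)$ be the least-squares coefficient of a target $y$ on $\phi(s,a)$.

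> **Algorithm 1: Averaged value iteration with a raw-sample correction**
>
> Put $n_1=\lfloor n/(2H)\rfloor$ and $K_1=\min\{K,n_1\}$. All value functions at stage $H+1$ are zero.
>
> **Machine $i$:**
> 1. From $2H$ disjoint blocks of episodes, form sets $\mathcal D_h^i$ and $\mathcal R_h^i$ of $n_1$ and $K_1$ stage-$h$ transitions respectively.
> 2. For $h=H,\dots,1$, compute $\theta_h^i=\mathrm{LS}(\mathcal D_h^i;\,r+V_{h+1}^i(s'))$ and $V_h^i=V[\theta_h^i]$.
> 3. Send every $\theta_h^i$. For each transition in each $\mathcal R_h^i$, send $\phi(s,a)$ and $(\phi(s',a'))_{a'}$. Use $O(HL)$ bits per number.
>
> **Server:** for $h=H,\dots,1$, with $\bar V_{h+1}=\frac1m\sum_iV^i_{h+1}$, compute
> $$\hat\theta_h=\frac1m\sum_i\theta_h^i+\mathrm{LS}\Big(\bigcup_i\mathcal R_h^i;\ \hat V_{h+1}(s')-\bar V_{h+1}(s')\Big),\qquad \hat V_h=V[\hat\theta_h].$$
> Return the policy that is greedy for $\hat Q_h=\phi^\top\hat\theta_h$.

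**Theorem 5.** For all $m,n$ and $B\ge C$, there is a protocol with budget $O(H^2LB)$ and worst-case risk at most $(HL)^c\varepsilon(B)$.

*Proof (sketch; full proof in Appendix D).* The average of the local parameters estimates the Bellman backup of $\bar V_{h+1}$ at the centralised rate. The server needs the backup of $\hat V_{h+1}$ instead. The two functions differ by about $\delta$, so $mK$ raw transitions estimate the correction with error about $\delta\sqrt{C/(mK)}$. If there are too few local or raw samples for a regression, we use only the other kind. ∎

*Proof of Theorem 1.* The upper bound is Theorem 5. For the lower bound, note that $M$ is non-increasing in the budget.

If $K=0$, the hypothesis forces $n\le C^2$, and Theorem 2 applies. If $K\ge\min\{n,C\}$, use the first term of Theorem 4. Otherwise $B<2KAC$, and (1) together with the hypothesis gives
$$\varepsilon(B)\le\delta\min\{1,\ C^2/n,\ \sqrt{C/(mK)}\}.$$
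The second term of Theorem 4 then gives the claim. ∎

## 5 Discussions

For fixed horizon and $n\le C^2$, Theorem 1 describes the trade-off between risk and bits from the budget needed to write down a policy up to the centralised rate. For larger $n$, it still locates the threshold for the centralised rate at $\tilde\Theta(AC^2)$ whenever $m\gg(n/C^2)^2$ and $C\ge L^c$.

Earlier work in federated RL addresses different questions.

- Liu and Olshevsky (2023) obtain a one-round speedup for policy evaluation.
- Zhou et al. (2022) give a one-round algorithm for linear MDPs whose transitions are specific to each site, so the dynamics are not pooled.
- Woo et al. (2024) treat tabular offline control, and Liang et al. (2026) treat online linear MDPs. Both use several rounds.
- Lan et al. (2026) study private releases of sufficient statistics in offline linear MDPs.
- Salgia and Chi (2024) prove lower bounds for a class of tabular Q-learning algorithms. Ours place no restriction on the algorithm.

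The closest precedent for Theorem 2 is due to Dagan and Feldman (2020). They use moment matching to show that non-interactive learning of linear classifiers can require exponentially many users. Their users hold one sample each, and their reduction to statistical queries covers messages whose length is a small power of the dimension. Theorem 2 allows many episodes per machine and extends almost to the full description length $AC$, which can far exceed the dimension. Dudeja and Hsu (2024) prove related communication bounds for Gaussian models with a hidden direction.

Several of our tools are borrowed.

- Moment matching by duality follows Lepski et al. (1999), and the degree bound is the argument of Nisan and Szegedy (1994) for the OR function.
- Exposing rows is modelled on the blockwise-density method of Göös et al. (2016).
- Hiding the relevant coordinate follows Shamir (2014) and Braverman et al. (2016).
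- The periodic perturbation resembles continuous LWE (Bruna et al., 2021).
- The correction in Algorithm 1 is variance reduction around a reference value function (Sidford et al., 2018), with $\bar V$ as the reference.

Three limitations remain. The logarithmic exponents are large, and the dependence on $H$ is not tight. For $n>C^2$, our bounds do not match when $\Gamma(B)<(n/C^2)^2$, so the exact height of the floor is open there. Finally, the hard instances have a rich state space whose reachable part is unknown. With few states, a machine can name a state more cheaply than it can list its features.

## Appendix A. General Construction for the Lower Bounds

In Appendices A–C we assume $C\ge L^{200}$ and put
$$d=\lfloor C/2\rfloor,\quad \kappa=L^{-100}\delta,\quad \alpha_0=L^{-100}\min\{1,C^2/n\},\quad N=\lceil L(1+n/C)\rceil .$$

A quantity is *negligible*, written $\mathrm{negl}$, if it is at most $(mnAC)^{O(1)}e^{-\Omega(L)}$ with implied constants independent of $c_0$. We take $c_0$ large. Then $L$ exceeds any required constant, and negligible quantities stay small after multiplication by the fixed polynomials in $mnAC$ that occur below.

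We condition on the public randomness throughout. The standard Gaussian law on a space of matrices is denoted by $\gamma$.

### A.1 The hard family

Number the actions $0,\dots,A-1$. Fix unit vectors $\psi_0,\dots,\psi_{A-1}\in\mathbb R^d$ whose pairwise inner products are at most $1/10$ in absolute value. A random choice works because $d\gg\log A$. There are two kinds of state.

- An *index state* is an element $k\in[C]$. Action $0$ has feature $e_k$, and every other action has feature $e_C$.
- A *matrix state* $X$ has rows $x_1,\dots,x_{A-1}\in\mathbb R^d$, and we put $x_0=0$. Action $a$ has feature $\frac13(\psi_a,x_a/\sqrt d)$.

Vectors are padded with a zero if $C$ is odd. The initial state is a uniform index state, and the behaviour policy always plays $0$.

Rewards before stage $H$ are zero. At stages $h<H-1$, feature $e_k$ leads to index state $k$. At stage $H-1$, feature $e_k$ leads with probability $1/2$ to a uniform index state, called a *probe*. Otherwise it leads to a matrix state with law $\mu_k$.

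At stage $H$ the mean reward is $\phi^\top\theta$, where $\theta=\kappa(u,w)$, $\|u\|\le2L$, and $w$ is drawn from $N(0,I_d)$. Probe rewards have additive $N(0,L^{-2})$ noise, and matrix rewards are deterministic. Write
$$t_a=\langle x_a,w\rangle/\sqrt d,\qquad \sigma^2=\|w\|^2/d .$$
Then
$$V_H^*(X)=\frac\kappa3\max_a\big(\langle\psi_a,u\rangle+t_a\big).$$
In each family below, $\langle\psi_0,u\rangle$ is a fixed constant. Rewards observed at matrix states therefore carry no information.

**Truncation.** Call $w$ *typical* if $\|w\|_\infty\le L$ and $\sigma^2\in[1/2,2]$. This fails with negligible probability. For typical $w$, condition each $\mu_k$ on $\|x_a\|\le2\sqrt d$ and $|t_a|\le L^2$ for all $a$. Also condition the probe noise to lie in $[-1/2,1/2]$.

The result satisfies Assumptions 1 and 2. Features have norm at most one, rewards are bounded by one, transitions depend only on basis-vector features, and the probes provide coverage at stage $H$.

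In our families, each row either has density at most $2$ relative to $N(0,I)$ or is a mixture of $N(0,I)$ and $N(Lw/\sqrt d,I)$. Truncation therefore changes the law of all the data by a negligible amount in total variation. By Cauchy–Schwarz, it changes $\int V_H^*\,d\mu_k$ by at most $\kappa\cdot\mathrm{negl}$. We may thus analyse the untruncated model, extending the encoders arbitrarily.

### A.2 Reduction to testing

**Lemma 6.** Suppose a random parameter determines an index $k$ and two instances, $+$ and $-$. Suppose $Q^*_{H-1}$ at $e_k$ exceeds its value at $e_C$ by at least $\Delta$ in one instance, and falls short by at least $\Delta$ in the other. If the expected total variation between the two laws of the messages is at most $1/2$, then $W\ge\Delta/4$.

*Proof.* Start the learned policy at $k$, and let $p$ be the probability that it plays feature $e_k$ at stage $H-1$. Its loss is at least $\Delta(1-p)$ in the first instance and at least $\Delta p$ in the second. The expectations of $p$ under the two instances differ by at most the total variation. Average over the two instances and the parameter. ∎

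### A.3 What the rewards reveal

The *pattern* of a machine records the index states in each episode and whether the episode ends in a matrix. Its law does not depend on the parameters. Except with negligible probability, each index occurs at most $N$ times as an initial state and at most $N$ times as a probe. We discard the exceptional patterns.

We may then generate in advance a table $Z$ of $N$ probe rewards per coordinate, which the episodes use in order. This table is a Gaussian observation of $(u,w)$ with precision
$$\rho^2=\kappa^2L^2N\le L^{-196}\tag{2}$$
in each coordinate.

## Appendix B. Proof of Theorem 2

Put $D=8L^2$, $\eta=L^{-30}$ and $A'=A-1$. If $A'<D$, the hypothesis gives $B\le d$. That case is proved at the end of Appendix C. Here we assume $A'\ge D$ and take $u=0$.

### B.1 Two laws with different values

There are probability laws $\nu_+,\nu_-$ on $[0,1]$ that have equal moments of every order below $L$ and satisfy
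$$\int(1-p)^D\,d(\nu_--\nu_+)\ge\frac14 .$$

To see this, suppose a polynomial of degree below $L$ were within $1/8$ of $(1-p)^D$ on $[0,1]$. Comparing $p=0$ with $p=1/D$ shows that its derivative somewhere has modulus at least $D(1-e^{-1}-\frac14)>3L^2$. Markov's inequality for polynomials bounds the derivative by $2L^2\cdot\frac98$, a contradiction. By Hahn–Banach duality, some signed measure of norm one annihilates these polynomials and integrates $(1-p)^D$ to at least $1/8$. Take twice its positive and negative parts.

Define laws $\mu_\pm$ on matrices as follows. Draw a uniform set $T$ of $D$ rows and draw $p\sim\nu_\pm$. Select each row of $T$ independently with probability $p$. Starting from a standard Gaussian matrix, add $Lw/\sqrt d$ to each selected row.

For typical $w$, the quantity $\max_{a\ge0}t_a$ differs from $L\sigma^2\mathbf 1\{\text{some row is selected}\}$ by at most $2\sqrt L$ in expected absolute value. Hence
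$$\int V_H^*\,d(\mu_+-\mu_-)\ge\frac\kappa3\Big(\frac L8-4\sqrt L\Big)\ge\kappa.\tag{3}$$

The likelihood ratio of a shifted row is
$$\Lambda(x)=\exp\big(L\langle x,w\rangle/\sqrt d-L^2\sigma^2/2\big).$$

### B.2 A Gaussian estimate

In Sections B.2 and B.3, let $w\sim N(\hat w,\tau^2I)$ with $\tau\le1$ and $\|\hat w\|^2\le\eta^3d$. Call a list of vectors $(y_a)$ *regular* if, for all $a,b$,
$$|\langle y_a,y_b\rangle/d-\mathbf 1\{a=b\}|\le\eta,\qquad|\langle y_a,\hat w\rangle|\le\eta\sqrt d .$$

**Lemma 7.** Let $J=(16D)^2$. For a regular list of at most $2D$ vectors and disjoint index sets $U,G$,
$$\Big|\mathbb E_w\prod_{a\in U}\Lambda(y_a)\prod_{a\in G}(\Lambda(y_a)-1)\Big|\le eJ^{-|G|}.$$

*Proof.* For complex $z=(z_a)$, put $\beta=L^2\sum_az_a/d$ and
$$f=\frac{\tau^2L^2}{d}\Big(\sum_az_a\|y_a\|^2+\sum_{a\ne b}z_az_b\langle y_a,y_b\rangle\Big)+\frac{2L}{\sqrt d}\sum_az_a\langle y_a,\hat w\rangle-\beta\|\hat w\|^2,$$
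$$\Psi(z)=(1+\tau^2\beta)^{-d/2}\exp\frac{f}{2(1+\tau^2\beta)} .$$
When every $z_a\in\{0,1\}$, Gaussian integration gives $\Psi(z)=\mathbb E_w\prod_a\Lambda(y_a)^{z_a}$.

Now let $|z_a|\le2J\le L^5$ for all $a$. There are at most $L^3$ indices, so $|\beta|\le L^{10}/d$. Regularity gives $f=\tau^2\beta d+O(L^{18}\eta)$. The first-order terms in $\beta$ cancel in $\log\Psi$, leaving
$$|\log\Psi|=O(L^{20}/d+L^{18}\eta)\le1 .$$

The expression in the lemma is the integral over $[0,1]^G$ of the mixed derivative of $\Psi$ in the variables indexed by $G$, with $z_a=1$ on $U$ and $z_a=0$ elsewhere. Cauchy's estimate with radius $J$ bounds this derivative by $eJ^{-|G|}$. ∎

### B.3 One matrix

**Lemma 8.** Let $q(y\mid X)$ be a channel with at most $2^B$ outputs, where $B\le\eta^4A'd/4$. Then its output laws under $\mu_+$ and $\mu_-$ satisfy $\mathbb E_w\mathrm{TV}\le5\cdot4^{-L}$.

*Proof.* Write $\Lambda_a=\Lambda(x_a)$. For a set $S$ of $\ell\le D$ rows, define
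$$\mathcal T_S=\mathbb E_w\sum_y\Big|\mathbb E_{X\sim\gamma}\Big[q(y\mid X)\prod_{a\in S}(\Lambda_a-1)\Big]\Big| .$$
The density of $\mu_\pm$ is $\mathbb E_T\int\prod_{a\in T}(1+p(\Lambda_a-1))\,d\nu_\pm(p)$. In the difference of the two densities, all terms with $|S|<L$ cancel. Thus
$$\mathbb E_w\mathrm{TV}\le\frac12\sum_{\ell=L}^D\binom D\ell\,\mathbb E_{|S|=\ell}\,\mathcal T_S ,$$
where $S$ is uniform. It suffices to prove $\mathbb E_{|S|=\ell}\mathcal T_S\le5(4D)^{-\ell}$.

**Exposed rows.** For a set $I$ of rows, let $q_I(y\mid x_I)=\mathbb E_\gamma[q(y\mid X)\mid x_I]$. Say that a row $a\notin I$ is *exposed by $(y,I)$* if
$$q_{I\cup\{a\}}(y\mid x_{I\cup\{a\}})>e^{\eta^3d}\,q_I(y\mid x_I).$$
Fix $y$, $I$ and $x_I$. Under $\gamma$, these events are independent across $a$. Each has probability at most $e^{-\eta^3d}$ by Markov's inequality. With $j=\lfloor\eta A'\rfloor+1$, the probability that at least $j$ rows are exposed is at most $(Ae^{-\eta^3d})^j$.

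Call $X$ *good* if its rows are regular and every pair $(y,I)$ with $|I|\le D$ exposes at most $\eta A'$ rows. There are at most $2^BA^D$ such pairs, and $2^B\le e^{j\eta^3d/4}$. Regularity fails with probability at most $2A^2e^{-\Omega(\eta^2d)}+2Ae^{-1/(2\eta)}$. Hence
$$\gamma(X\text{ is not good})\le e^{-L^{20}}.$$

Given $y$, a good $X$ and a set $S$, construct $I(y,X,S)$ as follows. Start with $I=\emptyset$. While some row of $S\setminus I$ is exposed by $(y,I)$, add the first such row to $I$.

For fixed $y$ and $X$, the first $i$ rows added form one of at most $(\eta A')^i$ sequences. Each sequence lies in a uniform $S$ with probability at most $(\ell/A')^i$. Therefore
$$\Pr_S\big(|I(y,X,S)|\ge i\big)\le(\eta D)^i.\tag{4}$$

We split the inner expectation in $\mathcal T_S$ into three parts.

**Part 1: $X$ is not good.** We have
$$\mathbb E\prod_{a\in S}(\Lambda_a+1)^2\le4^D\,\mathbb E_we^{DL^2\sigma^2}=e^{O(L^4)}.$$
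By Cauchy–Schwarz, this part contributes at most $e^{-L^{19}}\le(4D)^{-\ell}$.

**Part 2: $X$ is good and $|I(y,X,S)|>\ell/2$.** For good $X$, Lemma 7 with $G=\emptyset$ gives $\mathbb E_w\prod_{a\in S}(\Lambda_a+1)\le e2^\ell$. By (4), the contribution averaged over $S$ is at most $e2^\ell(\eta D)^{\ell/2}\le(4D)^{-\ell}$.

**Part 3: $X$ is good and $I(y,X,S)=I$, for a given $I$ with $|I|\le\ell/2$.** Put $G=S\setminus I$. Fix $y$ and $x_I$ with $q_I(y\mid x_I)>0$. Let $\lambda$ be the measure on the remaining rows whose density relative to $\gamma$ is
$$\frac{q(y\mid X)}{q_I(y\mid x_I)}\,\mathbf 1\{X\text{ is good},\ I(y,X,S)=I\}.$$
Its mass is at most one. No row in $G$ is exposed by $(y,I)$ on this event, so each such row has marginal density at most $e^{\eta^3d}$ under $\lambda$.

Put $F(w)=\int\prod_{a\in G}(\Lambda_a-1)\,d\lambda$ and $\Lambda_U=\prod_{a\in U}\Lambda_a$. The contribution of $I$ is at most
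$$\mathbb E_{x_I}\sum_yq_I(y\mid x_I)\sum_{U\subseteq I}\mathbb E_w[\Lambda_U|F|].\tag{5}$$
We may assume $\lambda\neq0$. Then the rows $x_I$ are regular, so $\mathbb E_w\Lambda_U\le e$. Moreover,
$$\mathbb E_w[\Lambda_UF^2]=\iint\mathbb E_w\Big[\Lambda_U\prod_{a\in G}(\Lambda(x_a)-1)(\Lambda(x'_a)-1)\Big]\,d\lambda(X)\,d\lambda(X').$$

Consider first the pairs with $|\langle x_a,x'_b\rangle|>\eta d$ for some $a,b\in G$. By the marginal density bound, they have $\lambda\otimes\lambda$ measure at most $2D^2e^{\eta^3d-\eta^2d/4}$. On these pairs the integrand is at most $e^{O(L^2D^2)}$ in modulus. To see this, expand the product, use $\Lambda(x)\le e^{L\langle x,w\rangle/\sqrt d}$, and apply the Gaussian moment generating function.

On all other pairs, the list consisting of $x_U$, $x_G$ and $x'_G$ is regular. Lemma 7 bounds the integrand by $eJ^{-2|G|}\le eJ^{-\ell}$.

Thus $\mathbb E_w[\Lambda_UF^2]\le3J^{-\ell}$, and Cauchy–Schwarz gives $\mathbb E_w[\Lambda_U|F|]\le3(16D)^{-\ell}$. There are at most $3^\ell$ pairs $U\subseteq I\subseteq S$. The sum of (5) over $I$ is therefore at most $3(4D)^{-\ell}$. Adding the three parts proves the lemma. ∎

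### B.4 All episodes and machines

In instance $\pm$, set
$$\mu_1=(1-\alpha_0)\gamma+\alpha_0\mu_\pm,\qquad\mu_C=(1-\alpha_0)\gamma+\alpha_0\mu_\mp,$$
and set $\mu_k=\gamma$ for all other $k$. By (3), the gap in Lemma 6 is at least $\alpha_0\kappa/4$ after truncation.

Fix a machine, and switch its episodes from $+$ to $-$ one at a time. Two adjacent hybrids differ in one episode, and only when its matrix is drawn from $\mu_+$ or $\mu_-$. Condition on this case and on that episode's initial state.

Reveal the table $Z$, all other episodes of this machine, and which rows were shifted in them. Given this information, the message is the output of a channel on the one remaining matrix. The channel has at most $2^B$ outputs and does not depend on $w$.

The revealed data are linear Gaussian observations of $w$, and each shifted row adds precision $L^2/d$. Except with negligible probability, at most $L(1+\alpha_0n/C)$ episodes use $\mu_+$ or $\mu_-$. By (2), the total precision of the observations is then at most
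$$\rho^2+\frac{DL^3(1+\alpha_0n/C)}{d}\le\frac{\eta^3}2 .$$
The posterior of $w$ is $N(\hat w,\tau^2I)$ with $0\le1-\tau^2\le\eta^3/2$. Given the pattern and the sets of shifted rows, $\hat w\sim N(0,(1-\tau^2)I)$. So $\|\hat w\|^2\le\eta^3d$ except with negligible probability.

Lemma 8 now shows that adjacent hybrids have negligible expected total variation. Given $w$, the machines are independent, so we may sum over the $n$ hybrids and the $m$ machines. The sum is negligible, and Lemma 6 gives $W\ge\alpha_0\kappa/16$. ∎

## Appendix C. Proof of Theorem 4

For finite measures write $\mathrm{Hel}^2(p,p')=\sum_y(\sqrt{p(y)}-\sqrt{p'(y)})^2$. For probability laws, $\mathrm{Hel}^2$ is subadditive over products and $\mathrm{TV}\le\mathrm{Hel}$.

### C.1 An information bound for periodic perturbations

Put $s=\lfloor d/L^2\rfloor$. Let $X\sim\gamma$ have $r\le n$ rows in $\mathbb R^d$. Let $Y$ be the output of a channel $q(y\mid X)$ with finitely many outputs, let $p$ be its law, and let $\mathcal I=I(X;Y)$. Define the unnormalised measure
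$$p_w(y)=\mathbb E_\gamma\Big[q(y\mid X)\prod_{i=1}^r\big(1+\alpha\cos(L^2\langle x_i,w\rangle/\sqrt d)\big)\Big].$$

**Lemma 9.** Suppose $0<|\alpha|\le1/20$ and $|\alpha|r\le s/6$. Let $w\sim N(\hat w,\tau^2I)$ with $\tau^2\ge1/2$ and arbitrary $\hat w$. Then
$$\mathbb E_w\mathrm{Hel}^2(p_w,p)\le O(\alpha^2\mathcal I/d)+\mathrm{negl}.$$
If $Y$ takes at most $e^d$ values, the left side is negligible.

*Proof.* **Step 1: Fourier expansion.** Let $|\xi|$ be the number of nonzero entries of $\xi$, and put
$$\Xi=\{\xi\in\{-1,0,1\}^r:|\xi|\le s\}.$$
Then $|\Xi|\le(2r+1)^s\le e^{d/100}$. The product in the definition of $p_w$ equals $1+F_w(X)$ plus a remainder, where
$$F_w(X)=\sum_{\xi\in\Xi\setminus\{0\}}(\alpha/2)^{|\xi|}\exp\big(\mathrm iL^2\langle X^\top\xi,w\rangle/\sqrt d\big).$$
The function $F_w$ is real and bounded by $|\Xi|$. The remainder is bounded by $\sum_{\ell>s}(er|\alpha|/\ell)^\ell\le2^{-s}$.

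Call $X$ *separated* if $\|X^\top(\xi-\xi')\|^2\ge d\|\xi-\xi'\|^2/2$ for all $\xi,\xi'\in\Xi$. By the $\chi^2$ tail bound, this fails with probability at most $|\Xi|^2e^{-d/16}$.

For two matrices $X,X'$, define
$$g(\xi)=\min_{\xi'\in\Xi}\frac{\|X^\top\xi-X'^\top\xi'\|^2}{d},\qquad U(X,X')=\sum_{\xi\in\Xi\setminus\{0\}}\alpha^{2|\xi|}e^{-L^4g(\xi)/8}.$$
Always $U\le|\Xi|$. We claim that for separated $X$ and $X'$,
$$|\mathbb E_wF_w(X)F_w(X')|\le U(X,X')+U(X',X).\tag{6}$$

By the Gaussian characteristic function and the AM–GM inequality, the left side is at most
$$\sum_{\xi,\xi'\ne0}\frac{\alpha^{2|\xi|}+\alpha^{2|\xi'|}}2\exp\Big(-\frac{L^4}{4d}\|X^\top\xi-X'^\top\xi'\|^2\Big).$$
Let $\xi^*$ attain the minimum in $g(\xi)$. The triangle inequality and the separation of $X'$ give
$$\|X^\top\xi-X'^\top\xi'\|^2/d\ge g(\xi)/2+\|\xi'-\xi^*\|^2/16 .$$
So the exponentials sum over $\xi'$ to at most
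$$e^{-L^4g(\xi)/8}\Big(\sum_{z\in\mathbb Z}e^{-L^4z^2/64}\Big)^r\le2e^{-L^4g(\xi)/8}.$$
The same argument with the matrices exchanged completes (6).

**Step 2: independent coincidences are rare.** Call $\xi\in\Xi\setminus\{0\}$ *matched* if $g(\xi)\le e^{-10}|\xi|/L$. Let $R=R(X,X')$ be the greatest length of a sequence of matched vectors in which each $\xi^j$ has squared distance at least $|\xi^j|/L$ from the span of its predecessors. We claim that
$$(\gamma\otimes\gamma)(R\ge j)\le e^{-4jd}.\tag{7}$$

Fix $X'$, a sequence of $j$ vectors with this spacing, and a partner in $\Xi$ for each of them. Given its predecessors, $X^\top\xi^i$ is Gaussian with covariance at least $(|\xi^i|/L)I$. Bounding density times volume, it falls in a specified ball of squared radius $e^{-10}|\xi^i|d/L$ with probability at most $e^{-9d/2}$. A union bound over the $|\Xi|^{2j}$ choices proves (7).

**Step 3: counting matched vectors.** If $R=0$, no vector is matched. Otherwise let $\Pi$ be the projection onto the span of a longest sequence. By maximality, a matched $\xi$ of weight $\ell$ satisfies $\|(I-\Pi)\xi\|^2<\ell/L$.

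Call a coordinate $i$ *heavy* if $\|\Pi e_i\|^2>1/(4\ell)$. Since $\operatorname{tr}\Pi=R$, at most $4R\ell$ coordinates are heavy. Let $\xi_\circ$ be the restriction of $\xi$ to the other coordinates, and let $j=|\xi_\circ|$. Then
$$j=\langle\Pi\xi_\circ,\xi\rangle+\langle\xi_\circ,(I-\Pi)\xi\rangle\le j/2+\sqrt{j\ell/L},$$
so $j\le4\ell/L$. The number of matched vectors of weight $\ell$ is therefore at most
$$2^\ell(4eR)^\ell(r+1)^{4\ell/L}\le(60R)^\ell .$$

Unmatched vectors contribute at most $\sum_{\ell\ge1}(2r)^\ell\exp(-e^{-10}L^3\ell/8)$ to $U$, which is negligible. Hence
$$U\le120\alpha^2R+\mathrm{negl}\qquad\text{whenever }R\le R_0:=\frac1{120\alpha^2}.\tag{8}$$

**Step 4: truncating the channel.** For a threshold $T\ge2$, put
$$\tilde q(y\mid X)=q(y\mid X)\,\mathbf 1\{X\text{ is separated},\ q(y\mid X)\le e^{Td}p(y)\},$$
and let $b(X)=1-\sum_y\tilde q(y\mid X)$ be the discarded mass.

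Use $\mathrm{Hel}^2(p_w,p)\le\sum_y(p_w-p)^2/(p_w+p)$. Split $p_w-p$ into its retained Fourier part, its retained remainder and its discarded part. The last is bounded by the sum of the discarded masses under $p_w$ and $p$. This gives
$$\mathrm{Hel}^2(p_w,p)\le3\sum_y\frac{(\mathbb E_\gamma[\tilde q(y\mid X)F_w])^2}{p(y)}+6\,\mathbb E_\gamma b+3\,|\mathbb E_\gamma[bF_w]|+\mathrm{negl}.$$

The third term has negligible mean over $w$. Indeed, non-separated matrices contribute at most $|\Xi|^3e^{-d/16}$. By (6), the mean square of the remaining contribution is at most $2\,\mathbb E_{\gamma\otimes\gamma}U$, which is negligible by (7) and (8).

Let $\Omega$ be the law of two copies $X,X'$ that are conditionally independent given $Y$. Its density relative to $\gamma\otimes\gamma$ is $\sum_yq(y\mid X)q(y\mid X')/p(y)$. Define $\tilde\Omega$ by the same formula with $\tilde q$ in place of $q$. Then $\tilde\Omega$ is symmetric, $\tilde\Omega\le\Omega$, and $\tilde\Omega\le e^{Td}\gamma\otimes\gamma$. By (6),
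$$\mathbb E_w\mathrm{Hel}^2(p_w,p)\le6\int U\,d\tilde\Omega+6\,\mathbb E_\gamma b+\mathrm{negl}.\tag{9}$$

**Step 5: the general bound.** Take $T=R_0$. By (7), the pairs with $R>R_0$ contribute at most $|\Xi|e^{-3R_0d}$ to the integral in (9). By (8), the other pairs contribute at most $120\alpha^2\mathbb E_\Omega R+\mathrm{negl}$. The Donsker–Varadhan inequality, data processing and (7) give
$$d\,\mathbb E_\Omega R\le I(X;X')+\log\mathbb E_{\gamma\otimes\gamma}e^{dR}\le\mathcal I+\mathrm{negl}.$$

It remains to bound $\mathbb E_\gamma b$. Let $\iota=\log(q(Y\mid X)/p(Y))$. The variable $\iota+e^{-\iota}-1$ is nonnegative and has mean at most $\mathcal I$. Hence
$$\mathbb E_\gamma b\le\frac{\mathcal I}{R_0d-1}+\mathrm{negl}=O(\alpha^2\mathcal I/d)+\mathrm{negl}.$$
This proves the first claim.

**Step 6: few outputs.** Take $T=2$. The pairs with $R\ge1$ contribute at most $|\Xi|e^{-2d}$ to the integral in (9), and $U$ is negligible when $R=0$. Since $q\le1$, the threshold discards only outputs with $p(y)<e^{-2d}$. Their total probability is at most $e^{-d}$. This proves the second claim. ∎

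### C.2 The hard instances

**The centralised term.** In the family of Section A.1, take $\theta=0$ and all $\mu_k=\gamma$. Give feature $e_1$ at stage 1 a reward in $\{-1,1\}$ with mean $\pm\Delta$, where $\Delta=\frac18\min\{1,\sqrt{C/(mn)}\}$. The Kullback–Leibler divergence between the two laws of all the data is at most $3\Delta^2mn/C$. By Pinsker's inequality their total variation is at most $1/2$. The argument of Lemma 6, applied at stage 1, gives $W\ge\Delta/4$.

This term dominates the other when $B>nAC$, so assume $B\le nAC$ from now on.

**The construction.** Draw $k\in[C-1]$ and $a^*\in[A-1]$ uniformly, and put
$$u=\frac{L(\psi_0+\psi_{a^*})}{1+\langle\psi_0,\psi_{a^*}\rangle}.$$
Then $\langle\psi_a,u\rangle=L$ for $a\in\{0,a^*\}$, and $\langle\psi_a,u\rangle\le L/2$ for all other $a$.

In the *null* instance every $\mu_j$ equals $\gamma$. In instance $\pm$, multiply the density of row $a^*$ under $\mu_k$ by $1\pm\alpha\cos(L^2t_{a^*})$ and normalise. Here
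$$\alpha=\min\Big\{\alpha_0,\ c_1\sqrt{AC^2/(mB)}\Big\}$$
for a small absolute constant $c_1$. Note that $\alpha\ge(mnAC)^{-O(1)}$. The normalising constant is $1\pm\alpha e^{-L^4\sigma^2/2}$, which is negligibly close to one for typical $w$.

**The gap.** Let $w$ be typical. Except with negligible probability, $V_H^*(X)=\frac\kappa3(L+\max\{0,t_{a^*}\})$. Let $f(t)$ be $t$ times the $N(0,\sigma^2)$ density. Three integrations by parts give
$$\int_0^\infty f(t)\cos(L^2t)\,dt=-\frac1{\sqrt{2\pi}\,\sigma L^4}+O(L^{-6}).$$
So the gap condition of Lemma 6 holds with $\Delta=\Omega(\alpha\kappa/L^4)$.

**The messages.** Fix a machine. We compare its message under instance $\pm$ with its message under the null instance that has the same $(u,w)$. Reveal its pattern and its table $Z$, which have the same law in both. It suffices to bound the expected conditional $\mathrm{Hel}^2$, which takes values in $[0,2]$.

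First we remove the dependence of $Z$ on $a^*$. The log-likelihood ratio of the $u$-part of $Z$, relative to $u=0$, has law $N(v^2/2,v^2)$ with $v=\rho\|u\|\le1/L$. It exceeds one with negligible probability. At the cost of a factor $e$ and a negligible term, we may therefore draw this part of $Z$ as if $u=0$.

Now $(k,a^*)$ is independent of the pattern, $Z$ and $w$. Given $Z$, the vector $w$ is Gaussian with covariance $\tau^2I$, where $\tau^2=1/(1+\rho^2)\ge1/2$.

Let the *cell* $X^{j,a}$ collect row $a$ of all the machine's matrices whose episode started at $j$. Given the pattern and $Z$, the cells are independent under the null. Hence
$$\sum_{j,a}I(X^{j,a};Y)\le B .$$

Instance $\pm$ changes only the cell $(k,a^*)$. Averaging over the other cells gives a channel from this cell to $Y$ that does not depend on $w$. The cell has at most $N$ rows, and $\alpha_0N\le s/6$. So Lemma 9 applies, and normalising $p_w$ costs only a factor of two and a negligible term. Averaging over $(k,a^*)$ bounds the machine's expected $\mathrm{Hel}^2$ by
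$$O\Big(\frac{\alpha^2B}{d(C-1)(A-1)}\Big)+\mathrm{negl}=O\Big(\frac{c_1^2}m\Big)+\mathrm{negl}.$$

Sum over the machines and apply the triangle inequality through the null. For small $c_1$, the expected total variation between the messages under $+$ and $-$ is at most $1/2$. Lemma 6 gives $W=\Omega(\alpha\kappa/L^4)$, which proves Theorem 4. ∎

**The remaining case of Theorem 2.** If $B\le d$, use the same construction with $\alpha=\alpha_0$. By the second claim of Lemma 9, each machine's expected $\mathrm{Hel}^2$ is negligible. Hence $W=\Omega(\alpha_0\kappa/L^4)$. ∎

## Appendix D. Proof of Theorem 5

Write $\lesssim$ for inequality up to a factor $(HL)^{O(1)}$. Put $p=HL$, so that $A^{1/p}\le e^{1/H}$. Norms $\|\cdot\|_p$ are taken over the data. We first assume that numbers are sent exactly.

**Designs.** Consider a regression on $N\ge16CL$ transitions. By the matrix Chernoff bound (Tropp, 2012) and Assumption 2, its Gram matrix is at least $NI/(4C)$ except with probability $Ce^{-N/(16C)}$. There are at most $(m+1)H$ regressions, so failures add at most $1/(mn)$ to the risk.

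Condition on the pairs $(s,a)$ in all regressions, and assume that no failure occurs. Each episode supplies at most one transition, so the outcomes $(r,s')$ remain independent.

**One regression.** Let $f$ be a bounded random function, independent of the outcomes in a stage-$h$ regression. Suppose $\|f(s')\|_p\le b$ for every $s'\in\mathcal S_{h+1}$. Regress $\chi r+f(s')$, where $\chi\in\{0,1\}$.

By Assumption 1, the prediction error at a fixed pair $(s,a)$ has the form $\sum_jc_j\epsilon_j$. Here $\sum_jc_j^2\le4C/N$. Given $f$, the $\epsilon_j$ are independent and centred, and $\|\epsilon_j\|_p\le2(\chi+b)$. Symmetrisation, Khintchine's inequality and Minkowski's inequality give
$$\Big\|\sum_jc_j\epsilon_j\Big\|_p\le2\sqrt p\,\Big(\sum_jc_j^2\|\epsilon_j\|_p^2\Big)^{1/2}\le8(\chi+b)\sqrt{pC/N}.\tag{10}$$

**From values to policies.** For an estimate $\hat Q$, put $e_h=\sup_{s\in\mathcal S_h,a}\|\hat Q_h(s,a)-Q^*_h(s,a)\|_p$. A maximum over $A$ actions increases an $L^p$ bound by at most $A^{1/p}$. Hence $\|\hat V_h(s)-V_h^*(s)\|_p\le e^{1/H}e_h$.

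The loss $G_h=V_h^*-V_h^{\hat\pi}$ of the greedy policy satisfies
$$G_h(s)\le2\max_a|\hat Q_h-Q_h^*|(s,a)+\max_aP_hG_{h+1}(s,a).$$
Taking $L^p$ norms and iterating bounds the risk by $O(H\max_he_h)$.

**Local estimates.** By (10), the errors of one machine obey
$$e_h\le e^{1/H}e_{h+1}+O(H\sqrt{pC/n_1}).$$
Thus
$$v_{\rm loc}:=\sup_{i,h,s}\|V_h^i(s)-V_h^*(s)\|_p\lesssim\sqrt{C/n},$$
and one machine's greedy policy has risk $\lesssim\sqrt{C/n}$.

**The server's estimate.** Put $f=\hat V_{h+1}-\bar V_{h+1}$. This function depends only on the blocks used at later stages. Then
$$\hat Q_h-Q_h^*=\Big[\frac1m\sum_i\phi^\top\theta_h^i-r_h-P_h\bar V_{h+1}\Big]+\Big[\phi^\top\mathrm{LS}\Big(\bigcup_i\mathcal R_h^i;f\Big)-P_hf\Big]+P_h(\hat V_{h+1}-V^*_{h+1}).$$

Given all the $V^i_{h+1}$, the first bracket is a weighted sum of independent centred terms of size $O(H)$. The squared weights sum to at most $4C/(mn_1)$. For the second bracket, use (10) with $\chi=0$ and $b=e^{1/H}e_{h+1}+v_{\rm loc}$. With $\zeta=8\sqrt{pC/(mK_1)}$, we obtain
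$$e_h\le(1+\zeta)e^{1/H}e_{h+1}+O\Big(H\sqrt{\frac{pC}{mn_1}}\Big)+\zeta v_{\rm loc}.$$
If $\zeta\le1/H$, it follows that
$$W\lesssim\sqrt{\frac C{mn}}+\sqrt{\frac Cn}\sqrt{\frac C{mK_1}}.\tag{11}$$

**Choice of protocol.** Let $n_0=(HL)^{c'}C$ for a large constant $c'$. Then $n\ge n_0$ implies $n_1\ge16CL$, and $mK_1\ge n_0$ implies $\zeta\le1/H$.

1. If $n\ge n_0$ and $mK_1\ge n_0$, use Algorithm 1. Since $\min\{K_1,C\}=\min\{K,C\}$, the bound (11) is $\lesssim\varepsilon(B)$.
2. If $n\ge n_0$ and $mK_1<n_0$, then $\Gamma(B)\lesssim1$. Use the local parameters of the first machine.
3. If $n<n_0$, each machine sends $\min\{K,n\}$ whole episodes, described by their features and rewards. With $N=m\min\{K,n\}$, we have $n\Gamma(B)\lesssim C+N$. If $N\ge n_0$, the server runs the local procedure on these episodes and has risk $\lesssim\sqrt{C/N}\lesssim\varepsilon(B)$. Otherwise $\varepsilon(B)\gtrsim1$, and the trivial bound $2H$ suffices.

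**Quantisation.** On the conditioned event, all regression targets are $O(H)$, and all normalised Gram matrices are at least $I/(4C)$. So all parameter vectors have norm $O(H\sqrt C)$. Each step of the server's recursion is Lipschitz near the exact inputs, with constant $(HC)^{O(1)}$ for the maximum norm.

Rounding to precision $(mnHC)^{-O(H)}$ therefore changes every $\hat\theta_h$ by at most $1/(mn)$, which adds at most that much to each $e_h$. This takes $O(HL)$ bits per number. A message contains $O(HC(1+AK))=O(HB)$ numbers. ∎

## Appendix E. Proof of Proposition 3

Put $\phi^\pi_h(s)=\sum_a\pi_h(a\mid s)\phi(s,a)$ and $\phi_h=\phi(s_h,a_h)$. Under the behaviour policy, consider
$$\Sigma_h,\qquad b_h=\mathbb E[\phi_hr_h],\qquad \Theta_h=\mathbb E[\phi_h\,\phi^\pi_{h+1}(s_{h+1})^\top],$$
with $\Theta_H=0$. These have $O(HC^2)$ entries in total. Each entry is the mean of a variable in $[-1,1]$ computable from one episode.

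Divide the machines equally among the entries. Each machine sends a random sign whose conditional mean is its variable. By Hoeffding's inequality, with probability at least $1-1/m$ every entry is estimated within $\eta=O(\sqrt{HC^2L/m})$.

The server sets $\hat\vartheta_{H+1}=0$ and solves $\hat\Sigma_h\hat\vartheta_h=\hat b_h+\hat\Theta_h\hat\vartheta_{h+1}$ backwards in $h$. Since $\|\Sigma_h^{-1}\|\le2C$,
$$\big\|\hat\vartheta_h-\Sigma_h^{-1}(b_h+\Theta_h\hat\vartheta_{h+1})\big\|\le2C^2\eta\,\big(1+\|\hat\vartheta_h\|+\|\hat\vartheta_{h+1}\|\big).$$
By Assumption 1, the subtracted vector represents the exact Bellman backup under $\pi$ of $\phi^\top\hat\vartheta_{h+1}$.

Let $e_h$ be the uniform error of $\phi^\top\hat\vartheta_h$ as an estimate of $Q_h^\pi$. Assumption 2 gives $\|\hat\vartheta_h\|\le\sqrt{2C}(H+e_h)$. Therefore
$$e_h\le e_{h+1}+O(C^{5/2}\eta)(H+e_h+e_{h+1}).$$
The assumption on $m$ makes $C^{5/2}\eta$ much smaller than $1/H$. Iterating gives $e_h=O(H^2C^{5/2}\eta)$ for all $h$. ∎
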